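\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Dimension-Free Exponential Decay of Dynamic Regret in Online Service Caching with Perturbed Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server hosts at most $M$ of $N$ services over $T$ time slots. It pays to forward requests, pays at most $\beta$ to instantiate a service, and sees $W$ slots ahead. Known dynamic regret bounds for integer decisions either grow with a path length or improve only as $1/W$. We let the requests be arbitrary and add independent noise of scale $\sigma$, such as Laplace noise, to the forwarding costs. We prove that receding horizon control then reproduces the entire optimal offline schedule, except with probability at most $MT(1-e^{-6\beta/\sigma})^{W-1}$. The rate depends on neither the cache size nor the number of services. Thus, at any fixed noise level, a window of $O(\log MT)$ slots gives vanishing total regret, whatever the path length. We also prove that every dimension-free rate must be exponentially small in $\beta/\sigma$. For windows that are too short for exponential decay, we show that the optimal regret per slot of a large cache is $\beta^3M/(\sigma W)^2$, up to logarithmic factors.
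\end{abstract}

\section{Introduction}

An edge server saves a round trip to the cloud whenever a request finds its service already installed. Storage is limited and installation is expensive, so a good decision depends on future demand. Operators can often forecast the near future. The basic design question is how long the forecast must be before the server does as well as if it knew everything.

Fan, Hou, and Mai \cite{fan} formulate this problem with indivisible services and measure dynamic regret, the excess cost over the best schedule in hindsight. Their bound grows as $\sqrt{H_TT}$, where the path length $H_T$ counts changes in the set of the $M$ most requested services. It contains a term of order $N\sqrt{H_TT}$ that does not decrease with the window, and it is linear in $T$ once the popular set changes at a steady rate. Bounds that decay exponentially in the window are known for strongly convex problems \cite{li,lin21,lin22}. Caching has linear costs and binary decisions, and a near tie between two schedules may be settled arbitrarily far in the future.

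Noise in the costs can break such ties, but the size of the cache is an obstacle. There are $\binom NM$ full caches, and the capacity constraint lets a disagreement between two schedules pass from one service to another indefinitely. An argument that waits for the noise to determine the whole cache needs at least $M$ simultaneous deviations, so its rate is exponentially small in $M$.

In this paper, we prove a rate that does not depend on the size of the system at all. We write the effect of the unseen future as $M$ augmenting paths in a flow network. We then show that such a path can be cut short by three simplex pivots, each of which changes only two random costs and can be undone from its outcome.

There are three contributions. Let $\kappa=\beta/\sigma$. First, a window of $O(e^{6\kappa}\log MT)$ slots makes receding horizon control exactly optimal with high probability, for every request sequence (Theorem~\ref{thm:main}). Second, noise helps long before the window is that large: beyond about $\kappa^2$ slots, the regret of a large cache improves from $1/W$ to $1/W^2$ (Theorem~\ref{thm:short}). Third, a lower bound shows that this quadratic rate is tight and that the exponential dependence on $\kappa$ is unavoidable (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate}).

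Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:alg} give the model and the algorithms. Sections~\ref{sec:regret}--\ref{sec:lower} prove the three theorems, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Many dynamic regret bounds with switching costs are stated in terms of a path length. Besides \cite{fan}, recent examples are Zhang \textit{et al.} \cite{zhang} and Mhaisen and Iosifidis \cite{mhaisen}. These bounds need no noise, but they are not sublinear when the path length is linear.

Another line of work studies the value of a prediction window. Lin \textit{et al.} \cite{lin12} show that receding horizon control need not benefit from a longer window, and obtain a competitive ratio of $1+O(1/W)$ by averaging. Lin, Goel, and Wierman \cite{sfhc} obtain this ratio for nonconvex costs under a growth condition. For combinatorial decisions, Wang \textit{et al.} \cite{wang} lose a constant multiple of the largest switching cost per planning window, which here gives $O(\beta MT/W)$. Exponential decay is proved in \cite{li,lin21,lin22} under strong convexity or local regularity assumptions. Mari \textit{et al.} \cite{mari} determine the lookahead needed to attain the offline miss rate in a prefetching model with i.i.d.\ batches; it grows with the catalog size.

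Our input model follows smoothed analysis \cite{spielman}. A window that determines the optimal first decision is known as a forecast horizon \cite{chand}, and loss of memory in random finite-state dynamic programs is studied by Mairesse \cite{mairesse}. For network flows, Rebeschini and Tatikonda \cite{rebeschini} prove locality under strong convexity, and Brunsch \textit{et al.} \cite{brunsch} bound the smoothed convergence time of belief propagation polynomially in the network size. We know of no earlier exponential rate for capacity-constrained integer decisions that is independent of the dimension.

Several tools are borrowed. Our bases are the strongly feasible trees of Cunningham \cite{cunningham}. Partitioning random costs by their optimal basis appears in Dyer, Frieze, and McDiarmid \cite{dfm}, and comparing events through local modifications is standard in percolation \cite{burton}. Section~\ref{sec:short} uses the composition argument of differential privacy \cite{drv} and sample compression \cite{compression}.

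\section{System Model}\label{sec:model}

We use the model of \cite{fan} with perturbed forwarding costs. Let $x_{n,t}\in\{0,1\}$ indicate that service $n$ is cached in slot $t$, and let $X_t=[x_{1,t},\dots,x_{N,t}]$, with $X_0=0$. A schedule $X$ is feasible if $\|X_t\|_1\le M$ for all $t$, where $1\le M\le N$. Instantiating service $n$ costs $\beta_n>0$, and $\beta:=\max_n\beta_n$. Leaving service $n$ uncached in slot $t$ costs
\[
r_{n,t}=\alpha\lambda_{n,t}+\xi_{n,t}.
\]
Here $\alpha$ is the cost per forwarded request, and the request counts $\lambda_{n,t}$ are arbitrary. The term $\xi_{n,t}$ represents fluctuations in the cost of remote processing relative to local hosting, and it may have either sign. With $|x|_+=\max\{x,0\}$, the total cost is
\[
F(X)=\sum_{t=1}^T\sum_{n=1}^N\big(r_{n,t}(1-x_{n,t})+\beta_n|x_{n,t}-x_{n,t-1}|_+\big).
\]

\begin{definition}[Noise of scale $\sigma$]\label{def:noise}
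The $\xi_{n,t}$ are independent, and each has a positive density on $\mathbb R$ whose logarithm is $(1/\sigma)$-Lipschitz. We write $\kappa:=\beta/\sigma$.
\end{definition}

Laplace and logistic noise are examples, and the densities may vary with $n$ and $t$. By conditioning, our upper bounds also hold for any random request process that is independent of $\xi$.

\begin{definition}
An online algorithm with window $W$ chooses $X_t$, possibly at random, from the costs $r_{n,\tau}$ with $\tau\le t+W-1$.
\end{definition}

Distinct schedules almost surely have distinct costs, so the optimal offline schedule $X^*$ is unique. The expected dynamic regret of an algorithm with output $X$ is $Reg:=E[F(X)-F(X^*)]$. We assume no bound on the path length or on the number of requests. Symbols $c,C,C_0,C_1$ and $O(\cdot)$ refer to positive absolute constants.

\section{Online Service Caching Algorithms}\label{sec:alg}

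We analyze two deterministic algorithms. Neither needs to know $\sigma$, and both only solve minimum-cost flow problems with $O(NW)$ edges (Section~\ref{sec:flow}).

\emph{Receding Horizon Control} (RHC) computes the cheapest schedule for slots $t,\dots,\min\{t+W-1,T\}$ from its current cache, and executes the first step.

\emph{Anchored Horizon Control} (AHC) is defined for $W\ge4$, with $L:=\lfloor W/2\rfloor$. It fixes the cache at every $L$-th slot and connects these anchors optimally. This structure comes from the synchronized algorithm of \cite{sfhc}. We change only the anchors, which we take from the middle of an optimal local schedule.

\begin{algorithm}[h]
\caption{Anchored Horizon Control (AHC)}
\begin{algorithmic}[1]
\FOR{$\tau=L,2L,\dots$ with $\tau\le T$, at the start of slot $\tau-L+1$}
\STATE $Y^\tau\leftarrow$ cheapest schedule for slots $\tau-L+1,\dots,\min\{\tau+L,T\}$ from an empty cache
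\STATE In slots $\tau-L+1,\dots,\tau$, execute the cheapest schedule from the current cache that ends at $Y^\tau_\tau$
\ENDFOR
\STATE Execute the cheapest schedule for the remaining slots
\end{algorithmic}
\end{algorithm}

Let $D^\tau_t:=\|Y^\tau_t-X^*_t\|_1$.

\begin{lemma}\label{lem:splice}
Let $[a,b]$ lie in the interval of $Y^\tau$, and let $Z$ equal $Y^\tau$ on $[a,b]$ and $X^*$ elsewhere. Then $F(Z)-F(X^*)\le\beta(D^\tau_a+D^\tau_b)$. The term $D^\tau_b$ can be omitted if $b=T$.
\end{lemma}
\begin{IEEEproof}
Extend $Y=Y^\tau$ by empty caches, and let $Z'$ equal $X^*$ on $[a,b]$ and $Y$ elsewhere. Then $F(Z')\ge F(Y)$. In $F(Z)+F(Z')-F(X^*)-F(Y)$, only the transitions into slot $a$ and out of slot $b$ remain. The transition cost $d$ satisfies the triangle inequality, so those into $a$ contribute at most $d(X^*_a,Y_a)+d(Y_a,X^*_a)\le\beta D^\tau_a$. The same holds at $b$, and there is no transition out of slot $T$.
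\end{IEEEproof}

AHC outputs the cheapest schedule through all of its anchors, and cost changes on disjoint, nonadjacent intervals add. Hence, for any such intervals $[a_\tau,b_\tau]\ni\tau$,
\begin{equation}\label{eq:anchor}
F(X)-F(X^*)\le\beta\sum_\tau\big(D^\tau_{a_\tau}+D^\tau_{b_\tau}\big).
\end{equation}
In particular, $Reg(AHC)\le4\beta MT/L$.

\section{Expected Dynamic Regret}\label{sec:regret}

Our main theorem gives a decay rate that depends only on $\kappa$.

\begin{theorem}\label{thm:main}
Let $\rho:=1-e^{-6\kappa}$. For all $M,N,T,W\ge1$ and every request sequence,
\[
\Pr[\text{RHC differs from }X^*\text{ in some slot}]\le MT\rho^{W-1}.
\]
In particular, $Reg(RHC)\le\beta/(MT)$ if $W\ge1+3e^{6\kappa}\ln(MT)$. Moreover, for $W\ge4$,
\[
Reg(AHC)\le 8e^{2\kappa}\beta M\,\frac TL\,\rho^{L-1}.
\]
\end{theorem}

If the cache must be empty in slot $u$, the slots before $u$ and after $u$ form independent problems. We reach this situation by changing the capacity of slot $u$ one unit at a time. Each step changes the optimal schedule along one path. We first describe this path, then show how to shorten it, and finally bound how far it reaches.

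\subsection{Flow Formulation}\label{sec:flow}

Give slot $t$ a capacity $M_t$, with $M_0=M_{T+1}=0$ and $X_{T+1}=0$. For $t=0,\dots,T$, \emph{layer} $t$ consists of a \emph{hub} $h_t$ with supply $M_{t+1}-M_t$ and \emph{service nodes} $(n,t)$ with no supply. There are three kinds of edges.
\begin{itemize}
\item The \emph{slot edge} from $(n,t-1)$ to $(n,t)$ carries $x_{n,t}\in\{0,1\}$ at cost $-r_{n,t}x_{n,t}$.
\item The \emph{idle edge} from $h_{t-1}$ to $h_t$ carries any nonnegative integer at no cost.
\item The \emph{spoke} from $h_t$ to $(n,t)$ carries any integer $z$ at cost $\beta_n|z|_+$.
\end{itemize}
Conservation forces the spoke flow to be $x_{n,t+1}-x_{n,t}$ and the idle flow to be $M_t-\|X_t\|_1$. Feasible flows therefore correspond to feasible schedules, and their cost is $F$ up to a constant.

A \emph{residual arc} of a flow is an edge together with a direction in which one more unit can be pushed. Its \emph{length} is the resulting change in cost. A slot edge has exactly one residual arc, of length $\pm r_{n,t}$. We use two standard facts about integer flows with convex edge costs \cite[Chs.~9, 14]{amo}. A flow is optimal if and only if no residual cycle has negative length. Pushing one unit along a shortest residual path of an optimal flow gives an optimal flow for the correspondingly changed supplies.

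Fix a slot $u$, let $M_u\in\{0,\dots,M-1\}$, and let all other slots have capacity $M$. Raising $M_u$ by one requires sending one unit from the \emph{root} $h_{u-1}$ to $h_u$. Every node is reachable from the root by residual arcs. Indeed, spokes are residual in both directions, idle edges are residual forward, and each slot $t<u$ has an edge with positive flow, which is residual backward.

A \emph{basis} $B=(f,\mathcal T)$ is a feasible flow $f$ and a spanning tree $\mathcal T$ whose edges, directed away from the root, are residual arcs of $f$. Let $\Gamma(B)$ be the tree path from the root to $h_u$, and let $\pi_B(v)$ be the length of the tree path from the root to $v$. The \emph{slack} of a residual arc $v\to w$ is its length plus $\pi_B(v)-\pi_B(w)$. It is an affine function of the cost vector $r\in\mathbb R^{NT}$. Define
\[
R_B:=\{r:\text{ every residual arc of $f$ has nonnegative slack}\}.
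\]
Thus $r\in R_B$ exactly when $f$ is optimal and $\mathcal T$ is a shortest-path tree.

Spokes and idle edges form a spanning tree. Hence two different feasible flows, or two different simple paths with the same ends, differ on some slot edge, and their costs differ almost surely. It follows that $r$ almost surely lies in exactly one $R_B$. We write $\Gamma$ for the path of this basis. The optimal schedules for capacities $M_u$ and $M_u+1$ differ exactly on the slot edges of $\Gamma$.

\subsection{A Pivot That Changes Two Costs}

A service node is \emph{free} in $B$ if $\Gamma(B)$ passes through it along two slot edges and its spoke is not in $\mathcal T$. Put $\mu:=(e^{2\kappa}-1)/2$.

\begin{lemma}\label{lem:pivot}
Fix $v=(n,t)$. There is an injective map $B\mapsto B'$, defined on the bases in which $v$ is free, such that:
\begin{enumerate}
\item $\Gamma(B')$ contains the spoke of $v$;
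\item if $h_t\in\Gamma(B)$, then $\Gamma(B')$ is $\Gamma(B)$ with the part between $v$ and $h_t$ replaced by that spoke;
\item $\Pr[r\in R_B]\le\mu\Pr[r\in R_{B'}]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $h=h_t$. Let $e^-$ and $e^+$ be the arcs of $\Gamma(B)$ entering and leaving $v$. They are the only tree edges at $v$. They point in the same time direction, so $x_{n,t}=x_{n,t+1}$ and the spoke carries no flow. If $y(r)$ is the slack of $h\to v$ in $B$, then the slack of $v\to h$ is $\beta_n-y(r)$.

Let $g\in\mathbb R^{NT}$ be the change of costs that lengthens $e^-$ by one and shortens $e^+$ by one. Adding $g$ raises $\pi_B(v)$ by one and changes no other potential. It lowers $y$ by one, and changes no slack other than those of the two spoke arcs. With $\mathcal F:=R_B\cap\{y=0\}$, we therefore have
\begin{equation}\label{eq:prism}
R_B=\{r^\circ-ag:\ r^\circ\in\mathcal F,\ 0\le a\le\beta_n\}.
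\end{equation}
We next define $B'$ and a signed coordinate vector $g'$.

\emph{Case 1: $h$ is not a descendant of $v$.} Keep $f$, and replace $e^-$ in the tree by the arc $h\to v$. For $r^\circ\in\mathcal F$ the potentials are unchanged, so $r^\circ\in R_{B'}$. Let $g'$ lengthen $e^-$ by one. In $B$, this raises $\pi_B(v)$ by one and leaves $\pi_B(h)$ unchanged.

\emph{Case 2: $h$ is a descendant of $v$.} The tree path from $v$ to $h$ starts with $e^+$ and forms a residual cycle with $h\to v$. Obtain $f'$ by pushing one unit around this cycle, and replace $e^+$ in the tree by the spoke. Directed away from the root, the new tree uses $v\to h$ and then follows the cycle backward to the head of $e^+$. These reversed arcs are residual for $f'$, and all other tree edges keep their direction and flow. So $B'$ is a basis.

For $r^\circ\in\mathcal F$, all arcs of the cycle have zero slack with respect to $\pi_B$, and so do their reversals. Hence $\pi_{B'}=\pi_B$. By convexity, forward arcs of the cycle that remain residual have not become shorter. Thus $r^\circ\in R_{B'}$. Let $g'$ shorten $e^+$ by one, which lengthens its reversal. In $B$, this lowers $\pi_B(h)$ by one and leaves $\pi_B(v)$ unchanged.

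In both cases, $g'$ lowers $y$ by one. It also lengthens the only residual arc of a non-tree edge of $B'$. Therefore
\begin{equation}\label{eq:ray}
R_{B'}\supseteq\{r^\circ+ag':\ r^\circ\in\mathcal F,\ a\ge0\}.
\end{equation}
The parametrizations in \eqref{eq:prism} and \eqref{eq:ray} are injective and have the same Jacobian $1/\|\nabla y\|_2$. By Definition~\ref{def:noise}, the density $\varphi$ of $r$ satisfies
\[
\int_0^{\beta_n}\varphi(r^\circ-ag)\,da\le\varphi(r^\circ)\int_0^\beta e^{2a/\sigma}da=\mu\sigma\varphi(r^\circ),
\qquad
\int_0^\infty\varphi(r^\circ+ag')\,da\ge\sigma\varphi(r^\circ).
\]
Integrating over $\mathcal F$ proves 3).

The removed edge lies on $\Gamma(B)$. So $\Gamma(B')$ is the symmetric difference of $\Gamma(B)$ and the cycle that the spoke closes in $\mathcal T$. This gives 1) and 2).

Finally, $B'$ determines $B$. We recover $\mathcal T$ by exchanging the spoke for the missing slot edge at $v$. The direction of the spoke in $B'$ identifies the case, and in Case 2 we undo the push.
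\end{IEEEproof}

\subsection{Bounding the Reach of $\Gamma$}

Let $A_t$ be the event that $\Gamma$ meets layer $t$, and let $\nu_t$ be the number of free nodes in that layer.

\begin{lemma}\label{lem:decay}
Suppose that $1\le t\le u-2$ and $t'=t-1$, or that $u+1\le t\le T-1$ and $t'=t+1$. Then $\Pr[A_{t'}]\le\rho\Pr[A_t]$ and $E[\nu_t]\le2\mu\Pr[A_t]$.
\end{lemma}
\begin{IEEEproof}
Sum Lemma~\ref{lem:pivot} over all $v$ in layer $t$ and all bases in which $v$ is free. A path contains at most two spokes at $h_t$, so each $B'$ appears at most twice, regardless of $M$ and $N$. Hence
\begin{equation}\label{eq:free}
E[\nu_t]\le2\mu\Pr[h_t\in\Gamma],
\end{equation}
which proves the second claim.

Suppose that $\Gamma$ meets layer $t$ but avoids $h_t$. It then crosses the layer at each visit. Both of its ends lie on the same side, so it visits at least two nodes of the layer. The parent of each such node is its predecessor on $\Gamma$, so its spoke is in the tree only if the node is the parent of $h_t$. At least one of them is therefore free. By \eqref{eq:free},
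\begin{equation}\label{eq:hub}
\Pr[A_t]\le(1+2\mu)\Pr[h_t\in\Gamma].
\end{equation}

When $h_t\in\Gamma$, the hub divides $\Gamma$ into two halves. Call a half \emph{clean} if it avoids layer $t'$. Follow a half that is not clean from its outer end, and let $v$ be its first node in layer $t$. Then $v$ is not $h_t$ and is not followed by $h_t$, so the path crosses the layer at $v$. Its spoke is not in the tree, since it would close a cycle. Thus $v$ is free.

The pivot at $v$ makes this half clean and leaves the other half unchanged. Moreover, $v$ can be read from $B'$ as the neighbor of $h_t$ on the cleaned half, so this map between bases is injective. Applying it to each half in turn gives
\begin{align*}
\Pr[h_t\in\Gamma]&\le(1+\mu)\Pr[h_t\in\Gamma,\text{ first half clean}]\\
&\le(1+\mu)^2\Pr[h_t\in\Gamma,\text{ both halves clean}]
\le(1+\mu)^2\Pr[A_t\setminus A_{t'}].
\end{align*}
We have $A_{t'}\subseteq A_t$ and $(1+2\mu)(1+\mu)^2\le e^{6\kappa}$. With \eqref{eq:hub}, this gives $\Pr[A_t]\le e^{6\kappa}(\Pr[A_t]-\Pr[A_{t'}])$, as required.
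\end{IEEEproof}

\begin{lemma}\label{lem:local}
Let $X^\circ$ be the cheapest schedule with an empty cache in slot $u$. For $t<u$, the schedules $X^\circ$ and $X^*$ differ somewhere in $[1,t]$ with probability at most $M\rho^{u-t-1}$. For every $t\ne u$,
\[
E\|X^\circ_t-X^*_t\|_1\le2e^{2\kappa}M\rho^{|u-t|-1}.
\]
\end{lemma}
\begin{IEEEproof}
Consider one step in raising $M_u$ from $0$ to $M$. Put $i=t-1$ if $t<u$, and $i=t$ if $t>u$. To change slot $t$, or a slot farther from $u$ on that side, $\Gamma$ must meet layer $i$. By Lemma~\ref{lem:decay}, $\Pr[A_i]\le\rho^{|u-t|-1}$.

The number of changes in slot $t$ is at most the number of service nodes of $\Gamma$ in layer $i$. All but at most two of these are free: the exceptions are the neighbors of $h_i$ on $\Gamma$ if $h_i\in\Gamma$, and the parent of $h_i$ otherwise. Also $\nu_0=\nu_T=0$. The expected number of changes is thus at most $(2\mu+2)\Pr[A_i]\le2e^{2\kappa}\Pr[A_i]$. Summing over the $M$ steps proves both claims.
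\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $P^t$ be the cheapest schedule for slots $1,\dots,\min\{t+W-1,T\}$. If $t+W>T$, it equals $X^*$. Otherwise, it is the part of $X^\circ$ before $u=t+W$. By Lemma~\ref{lem:local}, except with probability $MT\rho^{W-1}$, every $P^t$ agrees with $X^*$ on $[1,t]$. On this event RHC follows $X^*$ by induction: its cache in slot $t-1$ is $P^t_{t-1}$, so its plan is the remainder of $P^t$.

Next, let $V_t(S)$ be the optimal cost of slots $t,\dots,T$ from cache $S$. Its values at two caches differ by at most $\beta M$. Following the plan of RHC and then continuing optimally therefore costs at most $V_t(X_{t-1})+\beta M$. So the cost of RHC in slot $t$ is at most $V_t(X_{t-1})-V_{t+1}(X_t)+\beta M$, and its excess cost never exceeds $\beta MT$. Hence $Reg(RHC)\le\beta(MT)^2\rho^{W-1}$, which gives the stated bound.

For AHC, apply Lemma~\ref{lem:local} with $u=\tau+L+1$, and then to the truncated instance with $u=\tau-L$. Skip either step if $u\notin[1,T]$. This gives $E[D^\tau_\tau]\le4e^{2\kappa}M\rho^{L-1}$. Now use \eqref{eq:anchor} with $a_\tau=b_\tau=\tau$.
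\end{IEEEproof}

Gaussian noise does not satisfy Definition~\ref{def:noise}, but a window of $(NT)^{o(1)}$ slots still suffices for fixed $\kappa$ and fixed failure probability.

\begin{corollary}
Let the $\xi_{n,t}$ be independent $\mathcal N(0,\sigma^2)$, let $0<\delta<1$, and put $R=\sqrt{2\ln(2NT/\delta)}$. If $W\ge1+e^{6\kappa R}\ln(2MT/\delta)$, then RHC equals $X^*$ with probability at least $1-\delta$.
\end{corollary}
\begin{IEEEproof}
Continue the Gaussian log-density linearly outside $[-R\sigma,R\sigma]$ and normalize. The result is noise of scale $\sigma/R$, within total variation distance $e^{-R^2/2}$ of the Gaussian. The two joint laws are thus within $\delta/2$, and Theorem~\ref{thm:main} applies to the modified one.
\end{IEEEproof}

\section{Regret with Shorter Windows}\label{sec:short}

When the noise is small, Theorem~\ref{thm:main} needs a long window. The next bound is polynomial in $\kappa$.

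\begin{theorem}\label{thm:short}
Let $\kappa\ge1$, $W\ge4$, and $\Lambda:=\ln(NW)$. For every request sequence,
\[
Reg(AHC)\le C\beta\kappa^2\Lambda^2\,T\Big(\frac M{W^2}+\frac1W\Big).
\]
\end{theorem}

We show that few services are nearly indifferent to being cached, and then that every other disagreement with $X^*$ has a cost in each slot. We may assume $W\ge C_1\kappa^2\Lambda^2$ for a large $C_1$, since otherwise the bound $4\beta MT/L$ suffices. Set
\[
k=\lfloor L/5\rfloor,\quad \varepsilon=\frac{2\beta\ln(4MW)}k,\quad \delta=(NW)^{-2},\quad m=\lceil4\kappa^2\rceil,\quad \ell=m\lceil\log_2(2/\delta)\rceil.
\]
Then $\varepsilon=O(\beta\Lambda/W)$, $\ell=O(\kappa^2\Lambda)$, and $\ell\le W$.

\subsection{Bounding the Number of Marginal Services}

Given prices $p\in\mathbb R^T$ and a service $n$, put $z_t=r_{n,t}-p_t$ and
\[
G_z(x):=\sum_t\big(z_tx_t-\beta_n|x_t-x_{t-1}|_+\big),\qquad x\in\{0,1\}^T.
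\]
The flow formulation is integral. By linear programming duality, there are therefore \emph{optimal prices} $p\ge0$ such that each service's row of $X^*$ maximizes its $G_z$, and $p_t=0$ whenever $\|X^*_t\|_1<M$.

Fix $t$. Dynamic programming gives
\[
\Delta(z):=\max_{x_t=1}G_z(x)-\max_{x_t=0}G_z(x)=f_{t-1}+z_t+g_{t+1}.
\]
Here $f_0=-\beta_n$, and $f_i$ is $f_{i-1}+z_i$ clipped to $[-\beta_n,0]$. Likewise $g_{T+1}=0$, and $g_i$ is $g_{i+1}+z_i$ clipped to $[0,\beta_n]$.

Let $J=[t-\ell,t+\ell]\cap[1,T]$. Define $\underline\Delta\le\Delta\le\overline\Delta$ by starting the two recursions just outside $J$ at their lowest and highest values, respectively. On a side where $J$ reaches the end of the horizon, use the true initial value. All three functions are nondecreasing in $z$. Writing $z\pm\varepsilon$ for a shift of every coordinate, call the service \emph{firm} at $t$ if $\underline\Delta(z-\varepsilon)>0$. Call it \emph{marginal} at $t$ if it is not firm and $\overline\Delta(z+\varepsilon)\ge0$.

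\begin{lemma}\label{lem:marginal}
There is $s_0=O(\kappa^2\Lambda^2(M/W+1))$ such that, for each $t$, with probability at least $1-\delta$, at most $s_0$ services are marginal at $t$ under the optimal prices.
\end{lemma}
\begin{IEEEproof}
First fix deterministic prices. Each $\xi_{n,i}$ has Fisher information at most $\sigma^{-2}$. By Stam's inequality \cite{stam}, a sum of $m$ of them has Fisher information at most $1/(m\sigma^2)$. Its density $\varphi$ thus satisfies $\sup\varphi\le\frac12\int|\varphi'|\le1/(2\sigma\sqrt m)$. So the sum of $z$ over $m$ consecutive slots has absolute value at least $\beta$ with probability at least $1/2$. Such a block merges the highest and lowest runs of a clipped recursion. Hence $\underline\Delta(z+\varepsilon)=\overline\Delta(z+\varepsilon)$ except with probability $2\cdot2^{-\ell/m}\le\delta$.

Put $a=2\varepsilon/\sigma$. The log-likelihood ratio of $z+\varepsilon$ to $z-\varepsilon$ on $J$ is a sum of independent terms in $[-a,a]$. Under the first law, each has mean at most $a(e^a-1)$ \cite{drv}. By Hoeffding's inequality, the sum exceeds
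\[
\eta:=a\sqrt{2(2\ell+1)\ln(1/\delta)}+(2\ell+1)a(e^a-1)=O(\kappa^2\Lambda^2/W)
\]
with probability at most $\delta$. We have $\eta\le1/8$ for large $C_1$. Ties have probability zero, so
\[
\Pr[\overline\Delta(z+\varepsilon)\ge0]\le e^\eta\Pr[\text{firm}]+2\delta,
\qquad
\Pr[\text{marginal}]\le2\eta\Pr[\text{firm}]+2\delta.
\]
Let $S$ and $\Phi$ count the marginal and firm services in any fixed set. Since $1-e^{-8\eta}\ge2(e-1)\eta$, independence gives $E[e^{S-8\eta\Phi}]\le e^{4\delta N}\le e$. Therefore
\begin{equation}\label{eq:count}
\Pr[S>8\eta\Phi+A]\le e^{1-A}.
\end{equation}

The optimal prices depend on the noise, so we need a union bound. The functions $\underline\Delta(z-\varepsilon)$ and $\overline\Delta(z+\varepsilon)$ are built by maxima and minima from the \emph{tests}
\[
\sum_{i\in I}(r_{n,i}-p_i\pm\varepsilon)+j\beta_n,\qquad t\in I\subseteq J,\quad j\in\{-1,0,1\},
\]
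where $I$ is an interval. There are at most $H=6N(\ell+1)^2$ tests, and their signs determine which services are firm or marginal.

Consider the closure of the set of price vectors in $\mathbb R^J$ with the same signs as the optimal prices. The normals of the tests span $\mathbb R^J$, so this polyhedron has a vertex $p'$. That vertex is the common zero of $|J|$ linearly independent tests.

Fix one of the at most $H^{2\ell+1}$ choices of such tests, and condition on the services that they involve. Then $p'$ is fixed, and \eqref{eq:count} applies to the remaining services. Almost surely none of their tests vanishes at $p'$. So whenever $p'$ is a vertex as above, those services have the same status at $p'$ as at the optimal prices. At the optimal prices, firm services are cached by $X^*$, so there are at most $M$ of them. Take $A=1+(2\ell+1)\ln H+\ln(1/\delta)=O(\ell\Lambda)$. The union bound proves the lemma with $s_0=8\eta M+A+2\ell+1$.
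\end{IEEEproof}

\subsection{Bounding $Reg(AHC)$}

\begin{lemma}\label{lem:sharp}
For every feasible $Z$, the difference $F(Z)-F(X^*)$ is at least $\varepsilon$ times the number of pairs $(n,t)$ at which $Z$ and $X^*$ disagree and $n$ is not marginal under the optimal prices.
\end{lemma}
\begin{IEEEproof}
Let $x$ and $y$ be the rows of a service in $X^*$ and $Z$, viewed as sets of slots. By complementary slackness, $F(Z)-F(X^*)$ is at least the sum of $G_z(x)-G_z(y)$ over all services. Let $x^\pm$ maximize $G_{z\pm\varepsilon}$, and put $y'=y\cap x^+$. Since $G_z$ is supermodular,
\begin{align*}
G_z(y')-G_z(y)&\ge G_z(x^+)-G_z(y\cup x^+)\ge\varepsilon|y\setminus x^+|,\\
G_z(y'\cup x^-)-G_z(y')&\ge G_z(x^-)-G_z(y'\cap x^-)\ge\varepsilon|x^-\setminus y|.
\end{align*}
Hence $G_z(x)-G_z(y)\ge\varepsilon(|y\setminus x^+|+|x^-\setminus y|)$. If the service is not marginal at $t$, then $x^-_t=x_t=x^+_t$, so a disagreement at $t$ is counted on the right.
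\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:short}]
Fix an anchor $\tau$ and write $D_t=D^\tau_t$. Except with probability $W\delta$, Lemma~\ref{lem:marginal} holds in every slot of $Y^\tau$. Lemmas~\ref{lem:splice} and~\ref{lem:sharp} then give, for every $[a,b]$ in its interval,
\[
\varepsilon\sum_{t=a}^b(D_t-s_0)\le\beta(D_a+D_b).
\]
Suppose that $D_t>2s_0$ on $2k+1$ consecutive slots with center $t_0$. Put $E_i=\sum_{|t-t_0|\le i}D_t$. Then $\varepsilon E_i/2\le\beta(E_i-E_{i-1})$ for $1\le i\le k$. This gives the contradiction
\[
1\le E_0\le e^{-\varepsilon k/(2\beta)}E_k\le\frac{2MW}{4MW}.
\]
We can therefore choose $a_\tau\in[\tau-2k,\tau]$ and $b_\tau\in[\tau,\tau+2k]$ with $D_{a_\tau},D_{b_\tau}\le2s_0$. If $\tau+2k>T$, take $b_\tau=T$ and omit its term. On the exceptional event, take $a_\tau=b_\tau=\tau$.

These intervals are nonadjacent because $L-4k\ge2$. By \eqref{eq:anchor}, each of the at most $T/L$ anchors contributes at most $4\beta s_0+4\beta MW\delta=O(\beta s_0)$ in expectation.
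\end{IEEEproof}

\section{A Lower Bound for All Online Algorithms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let the noise be Laplace of scale $\sigma$, let $\beta_n=\beta$ be a multiple of $8\alpha$, let $M$ be a multiple of $4$, and let $N=3M/2$. Suppose that $\kappa\ge C_0\ln M$, $\kappa^2\le W\le M$, and $T\ge9W$. For every randomized online algorithm, there is a request sequence with
\[
Reg\ge\frac{c\,\beta\kappa^2MT}{W^2\sqrt{\ln M}}.
\]
\end{theorem}

In this range, Theorem~\ref{thm:short} is tight up to a factor $O((\ln M)^{5/2})$. The proof builds two futures that look the same within the window but call for different divisions of the cache. We certify the optimum in both futures by explicit prices.

\subsection{Construction}

Put $\nu=M/2$, $m=\lfloor\kappa^2/(C_1\ln M)\rfloor$, and $K=2\lceil W/m\rceil+2$. We choose $C_1$ large and then $C_0$ large, so that $m$ and $\nu$ exceed any required constant. Divide the services into three groups of size $\nu$, indexed modulo $3$. A service is \emph{hot} in a slot if $\alpha\lambda_{n,t}=4\beta$.

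An \emph{epoch} consists of a separating slot, an opening slot, phases $1,\dots,K$ of $m$ slots each, and a closing slot. It has at most $9W$ slots, and we use as many epochs as fit in the horizon. The requests are as follows, and all others are zero.
\begin{itemize}
\item Group $i$ is hot throughout phase $i$.
\item All groups except group $2$ are hot in the opening slot. All except group $K+2$ are hot in the closing slot.
\item In the first slot of phase $1$, group $2$ has a \emph{bonus} $\alpha\lambda_{n,t}=\beta/2$.
\item In the last slot of phase $K$, group $K+2$ has a bonus $\alpha\lambda_{n,t}=\beta/2+\omega\beta/8$. The sign $\omega=\pm1$ is uniform and independent for each epoch.
\end{itemize}

For $0\le j\le K$, \emph{gap} $j$ consists of the phases $\{j,j+1\}\cap[1,K]$ and belongs to group $j+2$. Gaps $1,\dots,K-1$ are called \emph{full}. For each service of that group, let $\zeta$ be the sum of its noise over the gap, and sort these sums as $\zeta_j(1)\ge\dots\ge\zeta_j(\nu)$. Let $\theta_j$ be the piecewise linear function with $\theta_j(i-\frac{\nu+1}2)=\zeta_j(i)$. Define
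\[
\Psi_i(x):=\sum_{j=0}^i(-1)^j\theta_j\big((-1)^jx\big),\qquad |x|\le\tfrac{\nu-1}2.
\]
Every summand is nonincreasing in $x$, and different gaps have independent noise.

In a full gap, $\zeta$ has a symmetric log-concave density $\varphi$. Let $Q$ be its quantile function, and put $s=1/\varphi(0)$. For such a law, $\varphi\circ Q$ is concave and $s$ is within absolute factors of the standard deviation \cite[App.~B]{bobkov}. Thus $s=\Theta(\sigma\sqrt m)$, $Q'\ge s$ everywhere, and $Q'\le2s$ on $[\frac14,\frac34]$. Our parameters give
\[
s\le\beta\le(K-1)s,\qquad K\le6W/m\le12\nu/m.
\]
Consequently, $D:=\lfloor\beta\nu/(10^5Ks)\rfloor$ satisfies $1\le D\le\nu/10^5$.

\begin{lemma}\label{lem:good}
With probability at least $1/2$, the noise of an epoch has the following properties.
\begin{enumerate}
\item For every service, the noise summed over any interval of at most $2m$ slots has absolute value at most $\beta/100$.
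\item $|\Psi_i(0)|\le3\beta/100$ for all $i$, and $|\Psi_K(x)|\le4\beta/100$ for $|x|\le2D$.
\item $\Psi_K$ takes both values $\pm\beta/8$.
\item For at least $K/4$ indices $1\le j\le K/2$, both $\theta_j(D-\frac12)-\theta_j(2D-\frac12)$ and $\theta_j(\frac12-2D)-\theta_j(\frac12-D)$ are at least $sD/(100\nu)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By Bernstein's inequality, 1) fails for a given service and interval with probability at most $2\exp(-c\min\{\kappa^2/m,\kappa\})$. There are $O(M^3)$ such pairs, so 1) fails with probability at most $1/100$.

Write the sums in full gaps as $Q$ of independent uniform variables. Except with probability $O(Ke^{-c\nu})$, in every full gap the middle $4D+2$ uniform order statistics lie in $[\frac14,\frac34]$, the largest exceeds $\frac34$, and the smallest is below $\frac14$. Together with 1), this gives
\[
\Psi_K(\tfrac{\nu-1}2)\le-(K-1)s/4+\beta/50<-\beta/8.
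\]
The symmetric inequality holds at the other end, which proves 3).

For 2), we may on the same event clip the argument of $Q$ to $[\frac14,\frac34]$. The clipped medians $\theta_j(0)$ of the full gaps are independent and symmetric, with variance $O(s^2/\nu)$. By Kolmogorov's inequality, their alternating partial sums stay within $\beta/100$ except with probability $O(K/\nu)=O(1/m)$. The clipped sum $\sum_{j=1}^{K-1}(\theta_j(-2D)-\theta_j(2D))$ has mean at most $2sK(4D+1)/\nu\le\beta/10^4$. It thus exceeds $\beta/100$ with probability at most $1/100$. By 1), gaps $0$ and $K$ contribute at most $\beta/100$ each. This proves 2).

Each difference in 4) is at least $s$ times a sum of $D$ consecutive uniform spacings. That sum is distributed as the $D$-th smallest of $\nu$ uniform variables. By Markov's inequality for the number of variables below $D/(100\nu)$, it is less than $D/(100\nu)$ with probability at most $1/100$. A second use of Markov's inequality shows that 4) fails with probability at most $1/25$. The failure probabilities sum to less than $1/2$.
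\end{IEEEproof}

\subsection{Bounding the Loss in One Epoch}

Fix noise as in Lemma~\ref{lem:good}, and choose $x^\omega$ with $\Psi_K(x^\omega)=-\omega\beta/8$. Then $x^+>2D$ and $x^-<-2D$. For future $\omega$, put
\[
q_i=\beta/2+(-1)^{i-1}\Psi_{i-1}(x^\omega),\qquad \theta^\omega_j=\theta_j\big((-1)^jx^\omega\big).
\]
By monotonicity of the summands, $|\Psi_i(x^\omega)-\Psi_i(0)|\le|\Psi_K(x^\omega)-\Psi_K(0)|$. Hence $|\Psi_i(x^\omega)|\le\beta/8+6\beta/100$, and $q_i\in[\beta/4,3\beta/4]$.

Charge a price $q_i/2$ in the first and last slots of phase $i$, a price $2\beta$ in the opening and closing slots, and nothing elsewhere. The \emph{priced cost} of a service is its cost plus the prices of the slots in which it is cached. A service \emph{keeps} a gap if it is cached throughout it, and \emph{drops} the gap if it is never cached in it. The \emph{body} of an epoch is the epoch without its separating slot.

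\begin{lemma}\label{lem:loss}
In future $\omega$, any feasible schedule can be changed within the body of the epoch so that its cost decreases by at least the following sum over all gaps $j$ and their services: $|\theta^\omega_j-\zeta|_+$ if the schedule keeps the gap, and $|\zeta-\theta^\omega_j|_+$ otherwise.
\end{lemma}
\begin{IEEEproof}
Consider one service. Changing one slot changes its instantiating cost by at most $\beta$. Its priced cost therefore cannot increase if we cache it in all hot slots, and remove it from the opening and closing slots in which it is not hot. After these changes, the priced cost separates over its gaps.

Keeping a full gap instead of dropping it saves $\beta+\zeta-q_j-q_{j+1}$. The saving is $\beta/2+\zeta-q_1$ in gap $0$, and $\beta/2+\omega\beta/8+\zeta-q_K$ in gap $K$. In all three cases, it equals $\zeta-\theta^\omega_j$.

Every other pattern is worse than dropping. To see this, consider its maximal cached intervals in the gap. One that adjoins a hot slot pays a price of at least $\beta/8$, earns no bonus, and saves no instantiation. Any other pays an extra $\beta$ and earns a bonus of at most $5\beta/8$. Each gains at most $\beta/100$ from noise.

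Let $d$ be an integer nearest to $x^\omega$. Cache all hot services, let the top $\nu/2+(-1)^jd$ services of gap $j$ keep it, and cache nothing else. Each service then obtains the saving $|\zeta-\theta^\omega_j|_+$ in each of its gaps. Consecutive gaps are kept by $\nu$ services in total, so this schedule caches exactly $M$ services in every slot of the body. It thus pays at least as much in prices as any feasible schedule. Its advantage in true cost is at least its advantage in priced cost, which is at least the stated sum.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Define the loss of an epoch as the largest decrease in cost obtainable by changing the algorithm's schedule within its body. Losses are nonnegative. The bodies are nonadjacent, so the sum of the losses is at most $F(X)-F(X^*)$.

Fix an epoch. Condition on all noise, on the algorithm's randomness, and on the signs of the other epochs, and suppose that Lemma~\ref{lem:good} holds. Since $(K/2-1)m\ge W$, the decisions in gaps $1,\dots,K/2$ do not depend on $\omega$.

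Take a gap that satisfies property 4). One of $\theta^+_j$ and $\theta^-_j$ is at most $\theta_j(2D)$, and the other is at least $\theta_j(-2D)$. The middle $2D$ values of $\zeta$ lie between them, at distance at least $sD/(100\nu)$ from both. Whether or not such a service keeps the gap, Lemma~\ref{lem:loss} charges it at least this distance in one of the two futures. The expected loss of the epoch is therefore at least
\[
\frac12\cdot\frac12\cdot\frac K4\cdot2D\cdot\frac{sD}{100\nu}
=\Omega\Big(\frac{\beta^2\nu}{Ks}\Big)
=\Omega\Big(\frac{\beta\kappa^2M}{W\sqrt{\ln M}}\Big),
\]
where we used $Ks=O(\sigma W/\sqrt m)$. There are at least $T/(18W)$ epochs. This proves the bound on average over the signs, and hence for some fixed request sequence.
\end{IEEEproof}

\begin{corollary}\label{cor:rate}
Suppose that online algorithms guarantee $Reg\le\beta(e^\kappa MT)^{C}e^{-\gamma W}$ for all $M,N,T,W$ and all requests, where $\gamma$ depends only on $\kappa$. Then $\gamma\le e^{-c\kappa}$ for all large $\kappa$.
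\end{corollary}
\begin{IEEEproof}
Let $M=W$ be the largest multiple of $4$ not exceeding $e^{\kappa/C_0}$, and let $T=9W$. For large $\kappa$, Theorem~\ref{thm:lower} gives $Reg=\Omega(\beta)$. Hence $\gamma W=O(\kappa)$.
\end{IEEEproof}

Together with Theorem~\ref{thm:main}, this shows that the best dimension-free decay rate is $e^{-\Theta(\beta/\sigma)}$ as $\beta/\sigma\to\infty$. In particular, no exponential rate can be both dimension-free and polynomial in the noise level.

\section{Conclusion}\label{sec:conclusion}

Under independent cost noise, the influence of the future on the optimal cache decays exponentially, at a rate that is independent of the cache size and the catalog size. A logarithmic prediction window therefore recovers the offline optimum exactly with high probability, with no rounding and no assumption on the path length. The rate is $e^{-\Theta(\beta/\sigma)}$, and a tight $1/W^2$ regime precedes the exponential decay.

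The results assume exact predictions of the perturbed costs and noise that is continuous and two-sided. They do not cover randomness that comes only from integer request counts. We also leave open whether, for very small noise, exponential decay begins once the window is nearly linear in $M$ and polynomial in $\beta/\sigma$.

\begin{thebibliography}{99}
\bibitem{fan} S.~Fan, I-H.~Hou, and V.~S.~Mai, ``Dynamic regret of randomized online service caching in edge computing,'' arXiv:2301.04128, 2023.
\bibitem{li} Y.~Li, G.~Qu, and N.~Li, ``Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit,'' arXiv:1801.07780, 2018.
\bibitem{lin21} Y.~Lin, Y.~Hu, H.~Sun, G.~Shi, G.~Qu, and A.~Wierman, ``Perturbation-based regret analysis of predictive control in linear time varying systems,'' arXiv:2106.10497, 2021.
\bibitem{lin22} Y.~Lin, Y.~Hu, G.~Qu, T.~Li, and A.~Wierman, ``Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity,'' arXiv:2210.12312, 2022.
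\bibitem{zhang} L.~Zhang, L.~He, W.~Jiang, and S.~Lu, ``Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds,'' arXiv:2610.24370, 2026.
\bibitem{mhaisen} N.~Mhaisen and G.~Iosifidis, ``Dynamic regret in online convex optimization with indicator switching costs,'' arXiv:2609.30556, 2026.
\bibitem{lin12} M.~Lin, Z.~Liu, A.~Wierman, and L.~L.~H.~Andrew, ``Online algorithms for geographical load balancing,'' in \emph{Proc. IGCC}, 2012.
\bibitem{sfhc} Y.~Lin, G.~Goel, and A.~Wierman, ``Online optimization with predictions and non-convex losses,'' arXiv:1911.03827, 2019.
\bibitem{wang} K.~Wang \textit{et al.}, ``Smoothed online combinatorial optimization using imperfect predictions,'' arXiv:2204.10979, 2022.
\bibitem{mari} M.~Mari, A.~Mukherjee, R.~Ren, and P.~Sankowski, ``From paging to prefetching with predictions,'' arXiv:2401.05834.
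\bibitem{spielman} D.~A.~Spielman and S.-H.~Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, 2004.
\bibitem{chand} S.~Chand, V.~N.~Hsu, and S.~Sethi, ``Forecast, solution, and rolling horizons in operations management problems: A classified bibliography,'' \emph{Manuf. Serv. Oper. Manag.}, 2002.
\bibitem{mairesse} J.~Mairesse, ``Products of irreducible random matrices in the $(\max,+)$ algebra,'' \emph{Adv. Appl. Probab.}, 1997.
\bibitem{rebeschini} P.~Rebeschini and S.~Tatikonda, ``Locality in network optimization,'' arXiv:1509.06246, 2015.
\bibitem{brunsch} T.~Brunsch, K.~Cornelissen, B.~Manthey, and H.~R\"oglin, ``Smoothed analysis of belief propagation for minimum-cost flow and matching,'' \emph{J. Graph Algorithms Appl.}, 2013.
\bibitem{cunningham} W.~H.~Cunningham, ``A network simplex method,'' \emph{Math. Program.}, 1976.
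\bibitem{dfm} M.~E.~Dyer, A.~M.~Frieze, and C.~J.~H.~McDiarmid, ``On linear programs with random costs,'' \emph{Math. Program.}, 1986.
\bibitem{burton} R.~M.~Burton and M.~Keane, ``Density and uniqueness in percolation,'' \emph{Commun. Math. Phys.}, 1989.
\bibitem{drv} C.~Dwork, G.~N.~Rothblum, and S.~Vadhan, ``Boosting and differential privacy,'' in \emph{Proc. FOCS}, 2010.
\bibitem{compression} N.~Littlestone and M.~Warmuth, ``Relating data compression and learnability,'' technical report, 1986.
\bibitem{amo} R.~K.~Ahuja, T.~L.~Magnanti, and J.~B.~Orlin, \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.
\bibitem{stam} A.~J.~Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, 1959.
\bibitem{bobkov} S.~Bobkov and M.~Ledoux, ``One-dimensional empirical measures, order statistics, and Kantorovich transport distances,'' \emph{Mem. Amer. Math. Soc.}, 2019.
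\end{thebibliography}

\end{document}
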